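\documentclass[letterpaper, 10pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}

\title{Bounded decoding complexity at capacity for some channels that do not erase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
We show that erasure channels are not the only channels whose capacity can be achieved with a bounded number of encoding and decoding operations per bit. The same holds for the Z-channel with crossover probability $z$ whenever $z^{-1/(1-z)}$ is an integer, as it is for $z=1/2$. It also holds for every noisy typewriter with two equally likely outputs per letter. The codes are nonlinear, and are decoded by peeling over a fixed alphabet. We prove a converse for multistage decoders that hand only erasures and reliable hard decisions to their outer codes. On every other binary-input discrete memoryless channel of positive capacity, the least gap to capacity of such a decoder with neighborhood size $k$ is $\Theta(1/k)$. The converse does not cover decoders that pass soft messages.
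\end{abstract}

\section{Introduction}
Khandekar and McEliece \cite{km} asked how the number of decoding operations per information bit must grow as the gap $\epsilon$ to capacity shrinks. On the binary erasure channel (BEC) it need not grow at all, as Pfister, Sason and Urbanke showed \cite{psu}. On other binary-input symmetric channels the graph of the code can be kept sparse \cite{ha}\cite{kasai}, but these results do not bound how often an edge is used. The best general bound we know comes from pruned polar codes, which use $O(\log\log\frac1\epsilon)$ operations on real numbers per bit \cite{wd}\cite{wang}.

Grover \cite{grover} asked whether message passing can achieve capacity with bounded complexity on channels other than the BEC. Working with binary-input symmetric channels, he showed that a decoding success $\tau$ obtained from $k$ outputs costs $\tau/k$ in rate. To our knowledge, bounded complexity has so far been attained only on erasure channels.

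In this paper we attain it on other channels. Consider the Z-channel which always delivers a $0$ correctly and turns a $1$ into a $0$ with probability $1/2$. Let $U\in\Z_4$ have probabilities $(\frac25,\frac15,\frac15,\frac15)$, and transmit a $1$ exactly when $U=0$. This input achieves capacity. If a $1$ is received, $U$ is known. If a $0$ is received, $U$ is exactly uniform. The receiver therefore faces an erasure problem, although the channel erases nothing.

We turn every such coincidence into codes of bounded complexity. We then prove a tradeoff of the form $\epsilon\geq\tau/k$ for decoders built from hard decisions and erasure decoding, and show that its order is exact. For binary inputs the two results are complementary: the decoders in this class achieve capacity with bounded $k$ precisely on the BEC and on an explicit sequence of Z-channels.

Several ingredients are borrowed. Many-to-one input maps are due to Gallager \cite{gallager}, who used them to obtain a biased input from a uniform symbol. Here the symbol is biased, and the map makes its \emph{posterior} uniform. Carrying the syndrome of one block in the next is the scheme of B\"ocherer and Mathar \cite{bm}; see \cite{mhu} for a survey of both methods. Our shaping step combines the extractor of Peres \cite{peres} with run-length coding \cite{golomb}. The erasure codes are those of \cite{psu}.

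Section \ref{sec:notation} fixes the definitions. Section \ref{sec:codes} constructs the codes. Section \ref{sec:necessary} proves the tradeoff and derives a necessary condition on the channel. We conclude in Section \ref{sec:conclusions}.

\section{Notation and Definitions}
\label{sec:notation}
The channel $W(y|x)$ is memoryless, has finite alphabets, and has capacity $C>0$. Logarithms are to base 2, and $\mathbf{X}^n$ denotes $(X_1,\ldots,X_n)$. We write w.h.p.\ for ``with probability tending to one as $n\to\infty$.''

An \emph{operation} passes one symbol along an edge of a fixed graph, or to or from a sequential buffer, and updates the finite-state node that receives it. The alphabets and node types come from a finite list which does not depend on $\epsilon$ or $n$. The graph, and some constant strings stored in buffers, may depend on both. In particular, we do not allow lookup tables or arithmetic whose word size grows with $1/\epsilon$. With such tables at unit cost, the question would be trivial.

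\emph{Peeling} is the usual erasure decoder: while some check has exactly one edge leading to an unknown symbol, solve for that symbol. It works over any $\Z_q$ and for any known values of the check sums. Which symbols it finds depends only on the graph and the erased set. After splitting large nodes into chains of nodes of degree three, it takes $O(1)$ operations per edge.

An \emph{erasure representation} for $W$ is a random vector $U=(U_1,\ldots,U_d)$, with $U_j\in\Z_{q_j}$, and an input $X=\phi(U)$, with the following property. Given any value of $(Y,U_1,\ldots,U_{j-1})$ of positive probability, $U_j$ is either constant or uniform on $\Z_{q_j}$. If $\beta_j$ is the probability of the second case, then
\begin{equation}
\label{eq:rep}
I(X;Y)=H(U)-H(U|Y)=H(U)-\sum_{j=1}^d\beta_j\log q_j .
\end{equation}

The converse concerns a wider class. A \emph{hard-decision scheme} of length $n$ has random symbols $\mathbf{U}^m$, with any joint law and any alphabet sizes $q_j\geq2$, and an input $\mathbf{X}^n=\phi(\mathbf{U}^m)$. At step $j$ the decoder knows $\mathbf{U}^{j-1}$, reads the outputs in a fixed set $N_j$, and announces a distribution $Q_j$ for $U_j$. If $N_j$ is empty, $Q_j$ is arbitrary. Otherwise the decoder does one of two things.
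\begin{itemize}
\item It \emph{erases}, and $Q_j$ is uniform.
\item It \emph{decides} on a letter. The mass that $Q_j$ gives to the other letters is the \emph{doubt} of the decision.
\end{itemize}
The rate of the scheme is
\begin{equation}
\label{eq:rate}
R=\frac1n\Big(H(\mathbf{U}^m)-\sum_{j=1}^m E\log\frac1{Q_j(U_j)}\Big).
\end{equation}
This models multistage decoding \cite{ih} of many copies of the scheme, with an ideal outer code for each $j$. The outer code spends $\log q_j$ bits on an erasure, and little on a correct decision of small doubt.

The scheme has \emph{neighborhood size} $k$ if every output is read together with at most $k-1$ other outputs, counting over all steps. It has \emph{tolerance} $\gamma$ if the following holds for every $i$ and all values of the symbols and outputs: the doubts of the decisions that read $Y_i$, up to and including the first wrong one, sum to at most $\gamma$. An erasure representation is a scheme with $n=k=1$ and $\gamma=0$.

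\section{An achievable rate and an upper bound on the decoding complexity}
\label{sec:codes}

\begin{theorem}
\label{thm:codes}
Suppose $W$ has an erasure representation with $I(X;Y)>0$. Then there is a constant $c$ with the following property. For every $\epsilon>0$ there is a sequence of codes with rate at least $I(X;Y)-\epsilon$ and vanishing average block error probability, whose encoders and decoders use at most $c$ operations per information bit.
\end{theorem}

We first give channels for which this rate is the capacity. We then build the two components of the code, and assemble them. Throughout, $\delta>0$ is a small parameter. Constants in $O(\cdot)$ depend on the channel and the representation, but never on $\delta$.

\subsection{Representations which achieve capacity}
\label{sec:examples}
Let $W$ be the Z-channel with $W(0|0)=1$ and $W(0|1)=z\in(0,1)$. The optimal output law $(\pi_0,\pi_1)$ is at equal divergence from the two rows of $W$, which gives $\pi_1/\pi_0=(1-z)z^{z/(1-z)}$. Since $\Pr(X=1)=\pi_1/(1-z)$, the optimal input is the one for which
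\begin{equation}
\label{eq:posterior}
\Pr(X=1|Y=0)=z^{1/(1-z)} .
\end{equation}
The right side increases from $0$ to $1/e$ on $(0,1)$. So for each integer $\ell\geq3$ it equals $1/\ell$ at exactly one point $z_\ell$. The first three are $z_3\approx0.826$, $z_4=1/2$ and $z_5\approx0.353$.

For $z=z_\ell$, let $U\in\Z_\ell$ have probabilities proportional to $(1,z,\ldots,z)$, and let $X=1$ exactly when $U=0$. Then $U$ is constant given $Y=1$ and uniform given $Y=0$. By \eqref{eq:posterior}, this representation achieves capacity.

For a second family, let the input be a vertex of a regular graph on $v\geq3$ vertices, and let the output be a uniformly chosen incident edge. Cycles give the noisy typewriters, including Shannon's pentagon. Under the uniform input, every row of $W$ is at divergence $\log(v/2)$ from the output law, so this input is optimal. Let $U$ be a binary label of the vertex. Given the edge, its two ends are equally likely. The first bit in which their labels differ is uniform, and every other bit is constant given the earlier ones.

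\begin{corollary}
\label{cor:examples}
Capacity is achieved with bounded encoding and decoding complexity on the Z-channels with crossover $z_\ell$, $\ell\geq3$, and on the channels of regular graphs just described.
\end{corollary}

\subsection{Shaping with a bounded number of operations}
We must convert between uniform bits and i.i.d.\ symbols with a loss of $O(\delta)$ per symbol, at a cost that does not depend on $\delta$. The \emph{rate} of a stream is the limiting number of its symbols per source symbol.

\begin{lemma}
\label{lem:shape}
Let $\nu$ be a law on $s$ letters. There is a finite tree of finite-state nodes which splits an i.i.d.\ $\nu$ stream into independent i.i.d.\ binary leaf streams, and which reassembles it when run backwards. The node types depend only on $s$. Some leaves are fair, and have total rate between $H(\nu)-\delta$ and $H(\nu)$. The remaining leaves have total rate at most $\delta$. All binary streams in the tree have total rate at most $16s$.
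\end{lemma}
\begin{IEEEproof}
Discard letters of probability zero. For each source symbol ask whether it is the first letter, then the second, and so on, until it is identified. The answers to each question form a binary stream, and these streams have total rate at most $s$.

Now consider a binary stream of rate $r$. Call its likelier letter $0$, and let $\rho$ be the probability of that letter.

If $\rho>2/3$, parse the stream into the words $00$, $1$, $01$, whose mean length is $1+\rho$. A first child records whether the word is $00$. If it is not, a second child records whether it is $01$. The rates of the children sum to
\[
\frac{r}{1+\rho}+r(1-\rho)\leq\frac{14}{15}r .
\]

If $\rho\leq2/3$, parse the stream into pairs. A first child records whether the two bits agree. If they do, a second child records their value. If they do not, a third child records the first bit. The third child is fair and becomes a leaf. The rates of the other two sum to $r(1-\rho(1-\rho))\leq\frac79r$.

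Each of these steps describes an i.i.d.\ sequence of words by successive answers. Feeding it backwards with independent i.i.d.\ answer streams of the appropriate laws produces i.i.d.\ words of the right law. So the children are independent and i.i.d. Each step also preserves the entropy per source symbol, by the chain rule.

Repeat the splitting to a depth $D$ with $(14/15)^Ds\leq\delta$, and make the streams that remain leaves. They carry at most $\delta$ bits per source symbol, so the fair leaves carry the rest of $H(\nu)$. The total rate of all streams is at most $15s+H(\nu)\leq16s$.
\end{IEEEproof}

The tree does not depend on $n$. By the law of large numbers, $n$ source symbols correspond w.h.p.\ to $(r+o(1))n$ symbols of a stream of rate $r$, in either direction. This gives two procedures, each using $O(n)$ operations w.h.p.

\emph{Shaping.} Put uniform data bits in the first $(1-\delta)rn$ places of each fair leaf of rate $r$. Fill all other places of all leaves with random strings of the right laws, chosen in advance. Running the tree backwards maps $n(H(\nu)-O(\delta))$ data bits to $n$ exactly i.i.d.\ symbols. Running it forwards recovers the data w.h.p.

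\emph{Packing.} Append $\delta n$ random symbols, chosen in advance, to $n$ i.i.d.\ symbols and run the tree forwards. Pad or cut each leaf of rate $r$ to length $(1+2\delta)rn$. This gives $n(H(\nu)+O(\delta))$ bits, from which the backward run recovers the $n$ symbols w.h.p.

\subsection{Recovering erased symbols from a syndrome}
We use the check-regular non-systematic repeat-accumulate ensemble of \cite[Theorem 2]{psu}. For $p\leq0.95$ and $\delta>0$, its graphs have $N$ code nodes, $N$ checks of degree at most five, and $K\geq(1-\delta)(1-p)N$ punctured information nodes. (Pilot nodes are fixed to zero and ignored.) When the code nodes are erased independently with probability $p$, the bit erasure probability after iterative decoding vanishes. Thus peeling leaves only $o(N)$ code and information nodes unknown, w.h.p.

\begin{lemma}
\label{lem:syndrome}
For $q\geq2$ and $\beta\in[0,1]$ there is a random map $\sigma$ from $\Z_q^n$ to strings of $(\beta+O(\delta))n$ symbols of $\Z_q$ with the following property. For every $u\in\Z_q^n$ and every set $F$ of at most $(\beta+\delta)n$ positions, peeling recovers $u$ from $\sigma(u)$ and the symbols outside $F$, w.h.p.\ and uniformly in $(u,F)$. Computing $\sigma$ and decoding each take $O(n)$ operations.
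\end{lemma}
\begin{IEEEproof}
Pad $u$ with $n$ zeros and permute the $N=2n$ positions at random. Take a graph from the ensemble above with $p=\beta/2+\delta$.

Choose in advance a reference set $F_0$, containing each code node independently with probability $p$, and peel with $F_0$ erased. W.h.p.\ this solves $K+|F_0|-o(N)$ nodes, each by means of a different check. Define an assignment $w$ to all nodes as follows. Set $w_i=u_i$ on the code nodes outside $F_0$, and set the unsolved nodes to zero. Visit the solved nodes in peeling order, and give each the value that makes its check sum to zero.

The first part of $\sigma(u)$ lists $u_i-w_i$ for $i\in F_0$, and the sums of $w$ at the checks not used in the reference run. Its length is
\[
|F_0|+N-(K+|F_0|)+o(N)\leq(\beta+4\delta+o(1))n .
\]
The decoder now knows every check sum of $w$, and it knows $w_i$ at every code node outside $F$. After the permutation, $F$ is a uniformly placed set of size at most $(p-\delta/2)N$. It can be coupled to lie, w.h.p., inside an i.i.d.\ erasure pattern of density $p$. Peeling is monotone in the erased set, so it finds all but $o(n)$ symbols of $w$, and hence of $u$.

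The second part of $\sigma(u)$ removes the remaining erasures. Join each of the $n$ original symbols to three checks, chosen independently and uniformly from $M=\lceil\delta n\rceil$ new checks, and list their sums. If peeling is stuck on a set of $t$ symbols, its $3t$ edges meet at most $3t/2$ checks. For $3t/2\leq M$, the probability that such a set exists is at most
\begin{equation}
\label{eq:stop}
\binom nt\binom{M}{\lfloor 3t/2\rfloor}\Big(\frac{3t}{2M}\Big)^{3t}\leq\Big(\kappa\sqrt{t/n}\Big)^t ,
\end{equation}
where $\kappa=e^{5/2}(3n/2M)^{3/2}$. The sum over $1\leq t\leq n/(4\kappa^2)$ is $o(1)$. So w.h.p.\ these checks recover every set of at most $n/(4\kappa^2)$ erasures.

The two graphs have at most $13n$ edges in total, whatever $\delta$ is.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:codes}}
We use $T=\lceil1/\delta\rceil$ blocks of length $n$, followed by a terminating block. All maps, masks and filler strings are drawn independently and are known at both ends.

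\emph{Encoding.} Each block has a payload of $L=n(H(U)-O(\delta))$ bits. Add a uniform mask to the payload, shape the result into $n$ i.i.d.\ copies of $U$, and transmit their images under $\phi$.

For each $j\leq d$, apply Lemma \ref{lem:syndrome} with $\beta=\beta_j$ to the $j$th components of these copies. Add a uniform mask over $\Z_{q_j}$ to the syndrome, and pack it into bits. By \eqref{eq:rep}, the $d$ packed syndromes occupy $S=n(H(U|Y)+O(\delta))$ bits. They form part of the next payload. The other $L-S$ bits of every payload are message bits.

\emph{Termination.} The $S$ syndrome bits of block $T$ need only a code of constant rate. There are letters with $W(y|x)>0=W(y|x')$. Otherwise all posteriors of $U$ would have the same support, and in an erasure representation the support determines the posterior, so $I(X;Y)$ would be zero. Sending a bit as $(x,x')$ or $(x',x)$ therefore simulates a BEC. A constant number of repetitions makes its erasure probability as small as we wish.

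Use a cascade as in \cite{lmss}. Send the $S$ bits, then $S/2$ check sums of them, then $S/4$ check sums of those, and so on. By \eqref{eq:stop} with half as many checks as symbols, each graph can be chosen to recover any erasures up to a fixed fraction of its level. Stop when the length falls below $\sqrt n$, and repeat the last level $\lceil n^{1/4}\rceil$ times. By Chernoff's bound the cascade is decoded w.h.p. It takes $O(n)$ channel uses and $O(n)$ operations.

\emph{Decoding.} Decode the termination, and then blocks $T,\ldots,1$. When a block is reached its syndromes are known. For $j=1,\ldots,d$, each output and the components already decoded either determine the $j$th component or leave it uniform. W.h.p.\ the second case occurs at no more than $(\beta_j+\delta)n$ positions, and Lemma \ref{lem:syndrome} recovers them. The erased set depends on the transmitted symbols, which is harmless because the lemma holds for every pair $(u,F)$. Undoing the shaping then gives the payload, which contains the syndromes of the preceding block.

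The number of stages does not depend on $n$, so all succeed w.h.p. The rate is
\[
\frac{T(L-S)}{Tn+O(n)}=I(X;Y)-O(\delta).
\]
W.h.p.\ the number of operations is $O(Tn)$, and we count a run that exceeds this budget as an error. Finally, fix the random maps and strings at values whose error probability is no larger than the average, and take $\delta$ small enough. \hfill$\blacksquare$

\section{A necessary condition for hard-decision schemes which achieve capacity with bounded neighborhoods}
\label{sec:necessary}
One may hope to treat other channels in the same way, by using longer blocks, larger alphabets, overlapping neighborhoods, or decisions which are occasionally wrong. Hard-decision schemes allow all of these. Let $\tau_\gamma$ be the infimum of $C-R$ over schemes of length one and tolerance $\gamma$. It is nonnegative, and it does not increase with $\gamma$.

\subsection{Bounds on the rate for a given neighborhood size}

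\begin{theorem}
\label{thm:tradeoff}
Let $0<\gamma<1/2$. Every hard-decision scheme with neighborhood size $k$ and tolerance $\gamma$ satisfies
\begin{equation}
\label{eq:upper}
R\leq C-\frac{\tau_\gamma}{k}.
\end{equation}
For every $k$, some such scheme satisfies
\begin{equation}
\label{eq:lower}
R\geq C-\frac{\log(1/\gamma)+5}{k}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Choose greedily a set $J$ of at least $n/k$ positions, no two of which are read at the same step. Let $V$ denote the outputs outside $J$. The channel is memoryless, so $I(\mathbf{U}^m;V)\leq(n-|J|)C$. Put
\[
g_j=H(U_j|\mathbf{U}^{j-1},V)-E\log\frac1{Q_j(U_j)} .
\]
By \eqref{eq:rate} and the chain rule,
\[
nR\leq(n-|J|)C+\sum_j g_j .
\]
If step $j$ reads no position of $J$, then $Q_j$ is a function of $(\mathbf{U}^{j-1},V)$, and $g_j\leq0$.

Now fix $i\in J$ and a value of $V$, and define a scheme of length one. Its symbols have the conditional law of $\mathbf{U}^m$ given $V$, and its input is $X_i$. Given the symbols and $V$, the output $Y_i$ still has law $W(\cdot|X_i)$. The steps that read $Y_i$ keep their rules, since everything else they read is in $V$. The other steps read nothing and announce the true law of $U_j$ given $(\mathbf{U}^{j-1},V)$, so they contribute zero to the rate.

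This scheme has tolerance $\gamma$. Its rate, averaged over $V$, is $\sum_{j:\,i\in N_j}g_j$, which is therefore at most $C-\tau_\gamma$. Summing over $i\in J$ gives $nR\leq nC-|J|\tau_\gamma$, and \eqref{eq:upper} follows.

For \eqref{eq:lower} we adapt the threshold rule of variable-length coding \cite{ppv}. Let $n=k$, let $\mathbf{X}^k$ be i.i.d.\ with an optimal law, and let $\mathbf{U}^m$ be its image under a uniformly random injection into $\{0,1\}^m$. Write $P(\cdot)$ for the posterior on input words given $\mathbf{Y}^k$, and put
\[
t_j(x)=2^{-(j-1)}/P(x).
\]
At step $j$, let $\hat x$ be the most probable word whose image begins with $\mathbf{U}^{j-1}$, with ties broken in a fixed order. If $t_j(\hat x)\leq\gamma/2$, decide on the next bit of its image, with doubt $t_j(\hat x)$. Otherwise erase. After a correct decision $\hat x$ is unchanged and the doubt halves, so the tolerance is $\gamma$.

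There are at most $\log(1/P(\mathbf{X}^k))+\log(1/\gamma)+2$ erasures. A run of correct decisions costs at most $2\gamma\leq1$ bit in \eqref{eq:rate}, and every run but the first follows a wrong decision. Charge a wrong decision of doubt $t$ with $1+\log(1/t)$ bits, which pays for it and for the next run.

A word $x\neq\mathbf{X}^k$ matches the first $j-1$ bits with probability at most $2^{-(j-1)}=t_j(x)P(x)$. The expected total charge is therefore at most
\[
\sum_xP(x)\sum_{j:\,t_j(x)\leq1/4}t_j(x)\Big(1+\log\frac1{t_j(x)}\Big),
\]
which is at most $\sum_{r\geq2}2^{-r}(1+r)=2$. So the sum in \eqref{eq:rate} is on average at most $H(\mathbf{X}^k|\mathbf{Y}^k)+\log(1/\gamma)+5$. Some injection does no worse than the average.
\end{IEEEproof}

\subsection{An integrality condition}

\begin{theorem}
\label{thm:integer}
Suppose $\tau_\gamma=0$ for all $\gamma>0$. Then some capacity-achieving input has posteriors $P^*(\cdot|y)$ with the following property. Whenever the support of $P^*(\cdot|y')$ is contained in that of $P^*(\cdot|y)$, the ratio
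\[
\rho(x)=P^*(x|y')/P^*(x|y)
\]
is an integer for every $x$ in the support of $P^*(\cdot|y)$.
\end{theorem}
\begin{IEEEproof}
Take schemes of length one with $\gamma\to0$ and $R\to C$. Write $u$ for the whole symbol sequence, $P(u|y)$ for its posterior, and $Q(u|y)=\prod_jQ_j(u_j)$. By \eqref{eq:rate},
\[
I(X;Y)-R=E\,D\big(P(\cdot|Y)\,\|\,Q(\cdot|Y)\big)\geq0 .
\]
So this divergence tends to zero, and along a subsequence the input laws converge to an optimal law $P^*$.

Fix outputs $y,y'$ of positive limiting probability, with nested supports as in the statement. Let $A$ and $B$ be the laws obtained from $Q(\cdot|y)$ and $Q(\cdot|y')$ by setting every doubt to zero. Coupling up to the first wrong decision shows that this changes each law by at most $\gamma$ in total variation. By Pinsker's inequality, $A-P(\cdot|y)$ and $B-P(\cdot|y')$ tend to zero in $\ell_1$.

Set $\rho=0$ outside the support of $P^*(\cdot|y)$. Such inputs have vanishing probability given either output. Since $P(u|y)=P(u|x)P(x|y)$ for $x=\phi(u)$, and likewise for $y'$,
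\begin{equation}
\label{eq:close}
\sum_u\big|B(u)-\rho(\phi(u))A(u)\big|\to0 .
\end{equation}
In particular, $B\{u:A(u)=0\}\to0$.

Call $u$ \emph{bad} if at some step along it the decoder decides under $y$ but does not make the same decision under $y'$. Draw $u$ from $B$. At the first such step, the symbol contradicts the decision made under $y$ with probability at least $1/2$, and then $A(u)=0$. Hence the bad sequences have vanishing probability under $B$.

If $u$ is not bad and $B(u)>0$, each step contributes a factor $1$ or $q_j$ to $B(u)/A(u)$. This ratio is therefore a positive integer. Suppose that $\rho(x)$ is not an integer, and let $\eta>0$ be the infimum of $|1-\rho(x)/N|$ over integers $N\geq1$. Every $u$ with $\phi(u)=x$ that is not bad contributes at least $\eta B(u)$ to \eqref{eq:close}. Hence $B\{\phi(u)=x\}\to0$. But this probability tends to $P^*(x|y')$, which is positive because $\rho(x)\neq0$. This is a contradiction.
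\end{IEEEproof}

\subsection{The binary-input channels}

\begin{corollary}
\label{cor:binary}
Let $W$ have binary input, and merge outputs with proportional likelihoods. If the result is, up to relabeling, a BEC or a Z-channel with crossover $z_\ell$, then capacity is achieved with bounded encoding and decoding complexity. Otherwise, for every sufficiently small fixed $\gamma>0$, the infimum of $C-R$ over hard-decision schemes with neighborhood size $k$ and tolerance $\gamma$ is $\Theta(1/k)$.
\end{corollary}
\begin{IEEEproof}
The first statement follows from Corollary \ref{cor:examples}, and from Theorem \ref{thm:codes} with $U=X$ for the BEC. By Theorem \ref{thm:tradeoff}, it remains to show that no other channel has $\tau_\gamma=0$ for all $\gamma>0$.

Suppose $W$ has this property, and take $P^*$ from Theorem \ref{thm:integer}. It uses both inputs, since $C>0$. Call an output \emph{ambiguous} if both inputs can produce it. Two ambiguous outputs with different posteriors would give a ratio strictly between $0$ and $1$. So after merging there is at most one ambiguous output. If there is none, $W$ is a BEC with no erasures.

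Otherwise let $a$ be the posterior probability of input $1$ at the ambiguous output. An output that identifies input $1$ forces $1/a$ to be an integer, and one that identifies input $0$ forces $1/(1-a)$ to be an integer. At least one of these outputs exists, since $C>0$. If exactly one exists, $W$ is a Z-channel, and \eqref{eq:posterior} gives $z=z_\ell$.

If both exist, then $a=1/2$. Let $\alpha_x$ be the probability of the ambiguous output given $x$. Row $x$ is at divergence $-\alpha_x-\log P^*(x)$ from the output law, so optimality gives $P^*(x)\propto2^{-\alpha_x}$. Then $a=1/2$ means that $\alpha_02^{-\alpha_0}=\alpha_12^{-\alpha_1}$. The function $\alpha2^{-\alpha}$ is strictly increasing on $[0,1]$, so $\alpha_0=\alpha_1$ and $W$ is a BEC.
\end{IEEEproof}

The $\Theta(1/k)$ law also holds, for any input alphabet, when all transition probabilities are positive. In that case all posteriors have the same support, so the conclusion of Theorem \ref{thm:integer} would make them equal, contradicting $C>0$.

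\section{Discussions and Conclusions}
\label{sec:conclusions}
We showed that capacity can be achieved with bounded complexity on some channels that do not erase. Peeling needs each symbol to be either known or uniform at the receiver. It does not need the symbol to be uniform at the transmitter, or the erasures to be independent of it. An encoder that shapes its input can use this freedom at a bounded cost. The bounds of \cite{grover} are not contradicted, since our binary-input examples are asymmetric.

For hard-decision schemes on binary-input channels the picture is complete. The gap is zero already at $k=1$ on the BEC and on the Z-channels with crossover $z_\ell$, and it is of order $1/k$ everywhere else. The reason is arithmetic. Turning an erasure into a decision multiplies a likelihood by an integer, and the posteriors of the channel must match this.

Two questions are not settled here. For larger input alphabets we have not shown that the sufficient condition of Theorem \ref{thm:codes} and the necessary condition of Theorem \ref{thm:integer} can be made to meet. Also, the converse concerns hard decisions taken in a fixed order. It gives no lower bound for soft message passing, on the binary symmetric channel or elsewhere.

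\begin{thebibliography}{99}

\bibitem{km}
A.~Khandekar and R.~J. McEliece.
\newblock On the complexity of reliable communication on the erasure channel.
\newblock In {\em IEEE International Symposium on Information Theory}, 2001.

\bibitem{psu}
H.~D. Pfister, I.~Sason, and R.~Urbanke.
\newblock Capacity-achieving ensembles for the binary erasure channel with bounded complexity.
\newblock {\em IEEE Transactions on Information Theory}, 51(7), 2005. arXiv:cs/0409026.

\bibitem{ha}
C.-H. Hsu and A.~Anastasopoulos.
\newblock Capacity-achieving codes with bounded graphical complexity on noisy channels.
\newblock In {\em Allerton Conference on Communication, Control, and Computing}, 2005.

\bibitem{kasai}
K.~Kasai.
\newblock Spatially coupled MacKay-Neal codes achieve capacity on BMS channels at fixed degrees.
\newblock arXiv:2609.15526, 2026.

\bibitem{wd}
H.-P. Wang and I.~Duursma.
\newblock Log-logarithmic time pruned polar coding.
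\newblock arXiv:1905.13340, 2019.

\bibitem{wang}
H.-P. Wang.
\newblock Complexity and second moment of the mathematical theory of communication.
\newblock arXiv:2107.06420, 2021.

\bibitem{grover}
P.~Grover.
\newblock Tradeoff between decoding complexity and rate for codes on graphs.
\newblock arXiv:cs/0702073, 2007.

\bibitem{gallager}
R.~G. Gallager.
\newblock {\em Information Theory and Reliable Communication}.
\newblock Wiley, 1968.

\bibitem{bm}
G.~B\"ocherer and R.~Mathar.
\newblock Operating LDPC codes with zero shaping gap.
\newblock In {\em IEEE Information Theory Workshop}, 2011.

\bibitem{mhu}
M.~Mondelli, S.~H. Hassani, and R.~Urbanke.
\newblock How to achieve the capacity of asymmetric channels.
\newblock arXiv:1406.7373, 2014.

\bibitem{peres}
Y.~Peres.
\newblock Iterating von Neumann's procedure for extracting random bits.
\newblock {\em Annals of Statistics}, 20(1), 1992.

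\bibitem{golomb}
S.~W. Golomb.
\newblock Run-length encodings.
\newblock {\em IEEE Transactions on Information Theory}, 12(3), 1966.

\bibitem{ih}
H.~Imai and S.~Hirakawa.
\newblock A new multilevel coding method using error-correcting codes.
\newblock {\em IEEE Transactions on Information Theory}, 23(3), 1977.

\bibitem{lmss}
M.~Luby, M.~Mitzenmacher, A.~Shokrollahi, and D.~Spielman.
\newblock Efficient erasure correcting codes.
\newblock {\em IEEE Transactions on Information Theory}, 47(2), 2001.

\bibitem{ppv}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u.
\newblock Feedback in the non-asymptotic regime.
\newblock {\em IEEE Transactions on Information Theory}, 57(8), 2011.

\end{thebibliography}
\end{document}
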